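\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
{\Large\textbf{An elementary proof of the optimal Berry--Esseen bound for the maximum likelihood estimator in the $\alpha$-Brownian bridge}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For $T>0$ and $\alpha>\frac12$, let $X$ be the $\alpha$-Brownian bridge on $[0,T)$, observed up to time $t$. Es-Sebaiy and Moustaaid showed by the Malliavin--Stein method that the Kolmogorov distance between the normalized maximum likelihood estimator (MLE) of $\alpha$ and the normal law has exact order $|\log(T-t)|^{-1/2}$ as $t\uparrow T$. We give a short proof based on It\^o's formula, the diagonalization of a covariance operator and Fourier inversion. Both bounds follow from a single expansion for weighted sums of chi-square variables. The argument also gives the exact asymptotic constant.
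\end{abstract}

\noindent\textbf{Keywords:} $\alpha$-Brownian bridge, MLE, Kolmogorov distance, Gaussian quadratic forms.

\noindent\textbf{2020 Mathematics Subject Classification:} 60F05; 60G15; 62F12.

\section{Introduction}

Let $T>0$ and let $W$ be a standard Brownian motion. The $\alpha$-Brownian bridge with parameter $\alpha>0$ is the solution of
\begin{equation}\label{bridge}
X_0=0,\qquad dX_t=-\alpha\frac{X_t}{T-t}\,dt+dW_t,\qquad 0\le t<T.
\end{equation}
It goes back to the work of \citet{BS} on arbitrage in futures markets. When the path is observed on $[0,t]$, the MLE of $\alpha$ is
\[
\widetilde\alpha_t=-\int_0^t\frac{X_s}{T-s}\,dX_s\bigg/\int_0^t\frac{X_s^2}{(T-s)^2}\,ds,
\]
and \eqref{bridge} gives
\begin{equation}\label{error}
\alpha-\widetilde\alpha_t=\int_0^t\frac{X_s}{T-s}\,dW_s\bigg/\int_0^t\frac{X_s^2}{(T-s)^2}\,ds .
\end{equation}
The following facts are known as $t\uparrow T$.
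\begin{itemize}
\item The MLE is strongly consistent. Its rescaled error has a non-Gaussian limit if $\alpha\le\frac12$ \citep{BP}.
\item If $\alpha>\frac12$, then
\[
F_t:=\sqrt{\frac{|\log(T-t)|}{2\alpha-1}}\,(\alpha-\widetilde\alpha_t)
\]
converges in law to a standard normal variable $Z$ \citep{BP}.
\item If $\alpha>\frac12$, the Kolmogorov distance between $F_t$ and $Z$ lies between two positive multiples of $|\log(T-t)|^{-1/2}$ \citep{EM}.
\end{itemize}

This note gives a simpler proof of the last result. The original proof expresses $F_t$ through two double Wiener--It\^o integrals and applies two Malliavin--Stein criteria of \citet{KPb}. Checking their hypotheses takes eight estimates, several of them for triple or quadruple integrals.

Our proof rests on positivity. By It\^o's formula, $\{F_t\le z\}$ is the event that a certain Gaussian quadratic form stays below a fixed level. For the relevant $z$ this form has the law of $\sum_k a_k\xi_k^2$, with independent standard normal $\xi_k$ and $0\le a_k\le7$. Its mean and variance are read off from the same It\^o formula. The inequality $a_k\le7$ bounds its skewness from above, which gives the upper bound. The inequality $a_k\ge0$ bounds its skewness from below, by Cauchy--Schwarz, which gives the lower bound. No contraction, eigenvalue or third moment has to be computed. We use neither Malliavin calculus nor Stein's method, and we quote no normal approximation theorem.

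Several ingredients have appeared before. The closest work is \citet{G}, who met the same quadratic form in the likelihood ratio for two values of $\alpha$. He wrote it as a squared norm for a measure with an atom at the final time, and diagonalized it to find its exact law. We use this representation. Turning the event for a ratio into an event for a $z$-dependent quadratic form is a standard device. \citet{EA} use it, with the same cut-off in $z$ as ours, to derive upper bounds from the optimal fourth moment theorem. Lemma~\ref{chi} is a one-term Edgeworth expansion of the classical kind \citep[Chapter XVI]{F}, and we prove it in full.

For the Ornstein--Uhlenbeck process, the analogous upper and lower bounds are due to \citet{B} and \citet{KPa}, respectively. The bridge is a space-time transform of such a process (see \citealp{BK}), and this suggests the normalization used below. Appealing to those two papers would only move the difficulty there, so we do not use their results.

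Section 2 recalls two standard facts. Section 3 contains the proof, followed by the computation of the exact constant.

\section{Preliminaries}

We write $\Phi$ and $\phi$ for the distribution function and the density of $Z$, and $\xi_1,\xi_2,\dots$ for independent copies of $Z$.

\medskip
\noindent$\bullet$ \textbf{Squared norm of a Gaussian process.}
Let $Y$ be a continuous centered Gaussian process on $[0,t]$ with covariance $K$, and let $\mu$ be a finite positive measure on $[0,t]$. Then there are summable weights $a_k$ such that
\begin{equation}\label{KL}
\int Y_s^2\,\mu(ds)\overset{law}{=}\sum_k a_k\xi_k^2,
\qquad 0\le a_k\le\sup_{0\le r\le t}\int|K(r,s)|\,\mu(ds).
\end{equation}
Indeed, the operator with kernel $K$ on $L^2(\mu)$ is compact, self-adjoint and nonnegative. Let $(e_k)$ be an orthonormal basis of eigenfunctions, with eigenvalues $a_k$. The coordinates $\int Ye_k\,d\mu$ are independent centered Gaussian variables with variances $a_k$, so Parseval's identity gives the equality in law. If $a_k>0$, the equation $a_ke_k(r)=\int K(r,s)e_k(s)\,\mu(ds)$ shows that $e_k$ is bounded, and taking supremum norms in it gives the bound on $a_k$.

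\medskip
\noindent$\bullet$ \textbf{Fourier inversion.}
If $\nu$ is a finite signed measure on $\R$ and $\widehat\nu(u)=\int e^{iuy}\,\nu(dy)$, then
\begin{equation}\label{inversion}
\sup_{y\in\R}\big|\nu((-\infty,y])\big|\le\frac1{2\pi}\int_\R\frac{|\widehat\nu(u)|}{|u|}\,du .
\end{equation}
When the integral is finite, this follows from L\'evy's inversion formula for $\nu((x,y])$ by letting $x\to-\infty$ and using the Riemann--Lebesgue lemma.

\section{Optimal rate of normal approximation of the MLE}

From now on $\alpha>\frac12$ and $t$ is sufficiently near $T$. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $\alpha$ and $T$. Put
\[
\kappa=2\alpha-1,\qquad \ell=\kappa\,|\log(T-t)|,\qquad
\tau(s)=\kappa\log\frac{T}{T-s},\qquad Y_s=\sqrt{\frac{\kappa}{T-s}}\,X_s .
\]
Thus $\ell\to\infty$ as $t\uparrow T$, and $\tau(t)=\ell+\kappa\log T$. Consider the martingale $M$ and its bracket $Q$ given by
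\[
M_t=\kappa\int_0^t\frac{X_s}{T-s}\,dW_s,\qquad
Q_t=\kappa^2\int_0^t\frac{X_s^2}{(T-s)^2}\,ds=\int_0^tY_s^2\,d\tau(s).
\]
We have $Q_t>0$ almost surely, and \eqref{error} reads $F_t=\sqrt\ell\,M_t/Q_t$.

The solution of \eqref{bridge} is $X_s=(T-s)^\alpha\int_0^s(T-u)^{-\alpha}\,dW_u$. Hence the covariance $K$ of $Y$ satisfies, for $r\le s$,
\begin{equation}\label{cov}
0\le K(r,s)=(T-r)^{\kappa/2}(T-s)^{\kappa/2}\big[(T-r)^{-\kappa}-T^{-\kappa}\big]\le e^{-|\tau(s)-\tau(r)|/2}.
\end{equation}
It\^o's formula for $\kappa X_s^2/(T-s)$ gives
\begin{equation}\label{ito}
Q_t+Y_t^2=2M_t+\tau(t).
\end{equation}
Taking expectations and using $\E Y_t^2\le1$, we get
\begin{equation}\label{q}
q:=\E M_t^2=\E Q_t=\ell+O(1).
\end{equation}
Finally, for $z\in\R$ set
\[
\delta=\frac{2z}{\sqrt\ell},\qquad V_z=(1-\delta)Q_t+Y_t^2 .
\]
By \eqref{ito},
\begin{equation}\label{event}
V_z-\tau(t)=2M_t-\delta Q_t,\qquad\text{and so}\qquad \PP(F_t\le z)=\PP(V_z\le\tau(t)).
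\end{equation}

The first lemma concerns weighted sums of chi-square variables. The second shows that it applies to $V_z$.

\begin{lemma}\label{chi}
Let $V=\sum_ka_k\xi_k^2$, where $0\le a_k\le A$ and $0<\sum_ka_k<\infty$. Let $m=\sum_ka_k$ and $\sigma^2=2\sum_ka_k^2$ be its mean and variance, and put $\gamma=\frac{4}{3\sigma^3}\sum_ka_k^3$. Then
\begin{equation}\label{skew}
\frac{\sigma}{3m}\le\gamma\le\frac{2A}{3\sigma}.
\end{equation}
If $\sigma\ge5A$, then, with an absolute constant $C_0$,
\begin{equation}\label{edge}
\sup_{y\in\R}\big|\PP(V\le m+\sigma y)-\Phi(y)-\gamma(1-y^2)\phi(y)\big|\le C_0\frac{A^2}{\sigma^2}.
\end{equation}
\end{lemma}

\begin{proof}
The bounds \eqref{skew} restate the Cauchy--Schwarz inequality $(\sum a_k^2)^2\le\sum a_k\sum a_k^3$ and the inequality $\sum a_k^3\le A\sum a_k^2$.

For \eqref{edge}, put $b_k=2a_k/\sigma$ and $\varepsilon=2A/\sigma$. Then
\[
b_k^2\le\varepsilon^2\le\tfrac16,\qquad \sum b_k^2=2,\qquad \sum b_k^3=6\gamma,\qquad \sum b_k^4\le2\varepsilon^2 .
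\]
The characteristic function of $(V-m)/\sigma$ is $e^{H(u)}$, where
\[
H(u)=\frac12\sum_kh(b_ku),\qquad h(v)=-\log(1-iv)-iv .
\]
Since $h'(v)=-v-iv^2+v^3/(1-iv)$, we have $|h(v)+v^2/2+iv^3/3|\le v^4/4$ for every real $v$. Therefore
\[
\big|H(u)+u^2/2+i\gamma u^3\big|\le\varepsilon^2u^4/4,\qquad u\in\R .
\]
As $6b_k^2\le1$, Bernoulli's inequality gives $1+b_k^2u^2\ge(1+u^2/6)^{6b_k^2}$, so
\[
|e^{H(u)}|=\prod_k(1+b_k^2u^2)^{-1/4}\le(1+u^2/6)^{-3}.
\]
The right-hand side also bounds $e^{-u^2/2}$. Now use $|e^w-e^{w'}|\le|w-w'|\max(|e^w|,|e^{w'}|)$ with $w=H(u)$ and $w'=-u^2/2-i\gamma u^3$, and then $|e^{-ix}-1+ix|\le x^2/2$ with $x=\gamma u^3$. This yields
\[
\big|e^{H(u)}-(1-i\gamma u^3)e^{-u^2/2}\big|\le\frac{\varepsilon^2u^4}{4(1+u^2/6)^3}+\frac{\gamma^2u^6}{2}e^{-u^2/2}.
\]
Since $\gamma\le\varepsilon/3$, the right-hand side divided by $|u|$ has integral at most an absolute constant times $\varepsilon^2$. The function $(1-i\gamma u^3)e^{-u^2/2}$ is the Fourier transform of $\phi-\gamma\phi'''$, whose integral over $(-\infty,y]$ is $\Phi(y)+\gamma(1-y^2)\phi(y)$. Thus \eqref{edge} follows from \eqref{inversion}.
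\end{proof}

\begin{lemma}\label{form}
Let $\ell\ge256$ and $|z|\le\ell^{1/4}$. Then $V_z$ has the law of a variable $V$ as in Lemma~\ref{chi}, with $A=7$ and
\begin{equation}\label{moments}
m=\tau(t)-\delta q,\qquad
\sigma=2(1-\delta)\sqrt\ell\,\Big(1+O\Big(\frac{1+|z|}{\ell}\Big)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Here $|\delta|\le\frac12$. Hence $V_z=\int Y_s^2\,\mu(ds)$, where $\mu$ is the positive measure $(1-\delta)\,d\tau$ on $[0,t]$ plus a unit mass at $t$. By \eqref{KL} and \eqref{cov}, the weights satisfy
\[
0\le a_k\le\frac32\int_\R e^{-|x|/2}\,dx+1=7 .
\]
The value of $m$ follows from \eqref{event}. By \eqref{ito} we also have
\begin{equation}\label{split}
V_z=(1-\delta)\big(2M_t+\tau(t)\big)+\delta Y_t^2 .
\end{equation}
Since $\operatorname{Var}(Y_t^2)=2K(t,t)^2\le2$, the triangle inequality for standard deviations gives $|\sigma-2(1-\delta)\sqrt q\,|\le\sqrt2\,|\delta|$. Together with \eqref{q}, this proves \eqref{moments}.
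\end{proof}

We can now prove the theorem of \citet{EM}.

\begin{theorem}\label{main}
Let $T>0$ and $\alpha>\frac12$. There are constants $0<c<C<\infty$, which depend only on $\alpha$ and $T$, such that for all $t$ close enough to $T$,
\[
\frac{c}{\sqrt{|\log(T-t)|}}\le
\sup_{z\in\R}\left|\PP\left(\sqrt{\frac{|\log(T-t)|}{2\alpha-1}}\,(\alpha-\widetilde\alpha_t)\le z\right)-\Phi(z)\right|
\le\frac{C}{\sqrt{|\log(T-t)|}} .
\]
\end{theorem}

\begin{proof}
Let $|z|\le\ell^{1/4}$. By \eqref{moments}, $\sigma\sim2\sqrt\ell$ uniformly in this range, so $\sigma\ge5A=35$ for $t$ near $T$. By \eqref{event} and the two lemmas,
\begin{equation}\label{master}
\PP(F_t\le z)=\Phi(y)+\gamma(1-y^2)\phi(y)+O(1/\ell),
\end{equation}
where $\gamma$ is the coefficient of Lemma~\ref{chi} for $V_z$, and
\begin{equation}\label{y}
y=\frac{\tau(t)-m}{\sigma}=\frac{\delta q}{\sigma}=\frac{z}{1-\delta}\Big(1+O\Big(\frac{1+|z|}{\ell}\Big)\Big).
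\end{equation}
Since also $m\sim\ell$ uniformly, \eqref{skew} gives
\begin{equation}\label{gamma}
c/\sqrt\ell\le\gamma\le C/\sqrt\ell .
\end{equation}

\emph{Lower bound.} Take $z=0$. Then $y=0$, and \eqref{master} and \eqref{gamma} give
\[
\PP(F_t\le0)-\Phi(0)\ge\frac{c\,\phi(0)}{\sqrt\ell}-\frac C\ell\ge\frac{c\,\phi(0)}{2\sqrt\ell}.
\]

\emph{Upper bound.} By \eqref{y}, $|y-z|\le C|z|(1+|z|)/\sqrt\ell$, which is at most $|z|/2$ for $t$ near $T$. Hence
\[
|\Phi(y)-\Phi(z)|\le|y-z|\,\phi(z/2)\le C/\sqrt\ell .
\]
With \eqref{master} and \eqref{gamma}, this gives $|\PP(F_t\le z)-\Phi(z)|\le C/\sqrt\ell$ for $|z|\le\ell^{1/4}$.

If $z<-\ell^{1/4}$, monotonicity and the bound at $-\ell^{1/4}$ show that both $\PP(F_t\le z)$ and $\Phi(z)$ lie between $0$ and $\Phi(-\ell^{1/4})+C/\sqrt\ell$. If $z>\ell^{1/4}$, the same holds for $\PP(F_t>z)$ and $1-\Phi(z)$. Chebyshev's inequality gives $\Phi(-\ell^{1/4})\le1/\sqrt\ell$, which finishes the proof.
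\end{proof}

Theorem~\ref{main} needed only the order of $\gamma$. Computing its leading term gives a sharper statement. The same correction term appears in the expansion of \citet{P} for the first-order autoregression.

\begin{corollary}
Uniformly in $z\in\R$,
\[
\PP(F_t\le z)=\Phi(z)+\frac{(1+z^2)\phi(z)}{\sqrt\ell}+O(1/\ell).
\]
Consequently,
\[
\lim_{t\uparrow T}\sqrt{|\log(T-t)|}\;\sup_{z\in\R}|\PP(F_t\le z)-\Phi(z)|=\sqrt{\frac{2}{\pi e\,(2\alpha-1)}} .
\]
\end{corollary}

\begin{proof}
Write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. For fixed $p$, Minkowski's inequality and \eqref{cov} give $\|Q_t\|_p=O(\ell)$, so $\|M_t\|_p=O(\sqrt\ell)$ by the Burkholder--Davis--Gundy inequality. In particular, $M^3-3MQ=3\int(M^2-Q)\,dM$ is a martingale. By \eqref{ito} and Cauchy--Schwarz,
\[
\E M_t^3=3\,\E[M_tQ_t]=6q-3\,\E[M_tY_t^2]=6\ell+O(\sqrt\ell).
\]
Let $|z|\le\ell^{1/4}$ and $S=(V_z-m)/\sigma$. Since $\E(\xi_k^2-1)^3=8$, we have $\E S^3=6\gamma$. By \eqref{split} and \eqref{moments}, $\|S-M_t/\sqrt\ell\|_3=O((1+|z|)/\ell)$. These facts and \eqref{y} yield
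\[
\gamma=\frac1{\sqrt\ell}+O\Big(\frac{1+|z|}{\ell}\Big),\qquad
y=z+\frac{2z^2}{\sqrt\ell}+O\Big(\frac{1+|z|^3}{\ell}\Big).
\]
Insert them in \eqref{master} and apply Taylor's formula at $z$. The coefficient of $\ell^{-1/2}$ is $2z^2\phi(z)+(1-z^2)\phi(z)$. Since $|y-z|\le|z|/2$, each new remainder is at most $\phi(z/2)/\ell$ times a polynomial in $|z|$, and so is $O(1/\ell)$.

For $|z|\ge\ell^{1/4}$, both $\Phi(-|z|)$ and $(1+z^2)\phi(z)$ are $O(1/\ell)$, so the expansion extends to these $z$ by monotonicity as before. Finally, $(1+z^2)\phi(z)$ attains its maximum $\sqrt{2/(\pi e)}$ at $z=\pm1$.
\end{proof}

\end{document}
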